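# On the Speed of Asynchronous Parallel Search When Most Processes Lie

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider $p$ asynchronous peers that use function values to minimize a function of $n$ variables whose gradient has a known Lipschitz constant. Any number of the peers may be faulty and send arbitrary messages. The $h$ sound ones share a public random seed, can keep random numbers secret, and know neither $h$ nor which peers are sound. We prove that, with high probability, they generate the same gradient iterates in time at most $(\lceil n/h\rceil+3)\eta+\gamma$ per iteration, where $\eta$ and $\gamma$ bound the times for an evaluation and a message. Local arithmetic is polynomial and is not charged. In high dimension, the resulting time to reach an approximate stationary point is within a constant factor of the best possible with no faulty peers at all. The method needs polynomially many digits of each function value. We also give a method for known $h$ that needs only polylogarithmically many digits, or only comparisons, and is slower by at most polylogarithmic factors.

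**Keywords:** asynchronous parallel optimization, derivative-free optimization, Byzantine faults, lattice reduction, worst-case complexity

## 1. Introduction.

Kolda and Torczon [13] proved the convergence of asynchronous parallel pattern search (APPS) [11] for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

In APPS each of $p$ processes owns a rational search direction. There is no master, and no process waits for another. One purpose of this design is to survive failures, where a failure means that a process stops.

A process that keeps running and reports wrong numbers does far more damage. A single message announcing a value below $\inf f$ is accepted by every APPS process and is never displaced. A process can protect itself by ignoring all messages, but it then gains nothing from the others. We ask whether the *sound* processes, those that work correctly, can retain their full parallel speedup when they do not know one another and may be a tiny minority.

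There are reasons to expect that they cannot. General agreement is impossible when a third of the processes may lie [17], and deterministic asynchronous agreement is impossible when even one may stop [7]. Closer to our problem, suppose that asynchronous peers wish to share the work of reading $n$ bits from a trusted source. If half of them may lie, a sound peer must read $\Omega(n)$ of the bits itself, even with randomization [1].

We show that for smooth $f$ the full speedup can nevertheless be retained. Let $\nabla f$ be $L$-Lipschitz and let $f(x^0)-\inf f\le F$. Under the assumptions of §2.1, which include a public seed and private random numbers, we prove the following.

1. With function values accurate to polynomially many digits, $h$ sound processes can execute any deterministic gradient method in time $(\lceil n/h\rceil+3)\eta+\gamma$ per iteration, with the gradients rounded to a prescribed mesh. With high probability they all obtain the same iterates. The bound does not involve $p$, and the method does not know $h$, $\eta$, or $\gamma$. Each process spends just one evaluation per iteration on protection (Theorem 5.1).

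2. They therefore agree on a point with $\|\nabla f\|\le\epsilon$ in time
$$O\Big(\big(1+LF/\epsilon^2\big)\,\min\{\,n\eta,\ \lceil n/h\rceil\eta+\gamma\,\}\Big). \tag{1.2}$$
When $LF/\epsilon^2$ is large and $n\ge C(LF/\epsilon^2)\log(2nh)$, no algorithm improves on this order, even without faulty processes (Corollary 5.2 and Theorem 7.3).

3. Suppose that $h$ is known, $h\le n^{1-1/m}$ for a fixed $m\ge2$, and $n^{1/m}$ exceeds a logarithmic threshold. Then (1.2) is attained with inverse polynomial errors in the function values. Exact comparisons alone suffice at the cost of a logarithmic factor (Corollaries 6.3 and 6.4).

Our methods keep the architecture of APPS but replace polling by estimates of directional derivatives. The first method, like the analysis in [13], depends on the rationality of the directions. Once a process has received $n$ correct derivatives along independent integer directions, each entry of the gradient is close to a rational combination of the numbers it holds. False numbers cannot destroy this property. One more derivative, along a secret direction, lets lattice reduction find such a combination without deciding which reports are true.

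Earlier work on optimization with lying processes takes other forms. El-Mhamdi et al. [6] treat asynchronous peers with stochastic gradients and a faulty minority. Xie, Koyejo, and Gupta [20] allow any number of faulty workers but rely on a trusted server to screen their gradients. Paul et al. [16] use asynchronous directional derivative estimates from workers, some adversarial, that report to a server. To our knowledge, no earlier result gives linear speedup from function values to asynchronous peers with a faulty majority.

Several of our tools are borrowed. Recovering a discrete vector from one precise random measurement goes back to Lagarias and Odlyzko [14]. The closest version is that of Gamarnik, Kızıldağ, and Zadik [9], where the entries come from a known set. Here the numbers that generate the entries are approximate and mostly chosen by an opponent. Testing a claim by a random linear form is due to Freivalds [8], and rounding with a shared random offset is used for reproducibility in [12]. Other debts are noted where they arise.

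In §2 we fix the model, and in §3 we state the first method. Its analysis occupies §4 and §5. In §6 we treat limited accuracy, and in §7 we prove lower bounds.

**Standard notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. Superscripts on $x$ and $g$ are iteration indices, and $a_+=\max\{a,0\}$.

## 2. The setting.

### 2.1. Assumptions.

The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x^0)-\inf f\le F$. All processes know $n$, $p$, $L$, $x^0$, and the parameters of the method. They also share a *seed* $\xi_0,\xi_1,\ldots$ of independent uniform numbers in $[0,1)$, drawn independently of $f$.

Each process in $\mathcal P=\{1,\ldots,p\}$ is either sound or faulty. A sound process follows the method and performs one evaluation at a time, which it cannot interrupt. The receiver of a message knows its sender. Messages between sound processes are not altered, and a message to oneself arrives at once. As in [13], a process can handle messages during an evaluation, and only evaluations and message delays take time.

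An *adversary* knows $f$ and the entire seed. It selects the faulty processes before the search begins and controls all that they send. It observes every message and every iterate, and it decides adaptively when each evaluation ends and each message arrives. It does not observe the private random numbers of a sound process, or the trial points and values derived from them, except through what that process subsequently does. In particular, the duration of an evaluation does not reveal a secret trial point.

We say that a set $\mathcal H$ of sound processes *has delays* $(\eta,\gamma)$ in an execution if evaluations on $\mathcal H$ take time at most $\eta$ and messages within $\mathcal H$ take time at most $\gamma$. For a single process we may take $\gamma=0$. These numbers enter only the analysis.

### 2.2. The reference sequence.

Choose mesh sizes $\mu_k>0$ and failure allowances $\delta_k\in(0,1)$. Define the rounding

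$$R_k(y)=\mu_k\lfloor y/\mu_k+\xi_k\rfloor,$$

applied to each entry, so that $\|R_k(y)-y\|_\infty\le\mu_k$. Given deterministic update rules $\Phi_k$, the *reference sequence* is

$$g^k=\nabla f(x^k),\qquad \hat g^k=R_k(g^k),\qquad x^{k+1}=\Phi_k(\hat g^0,\ldots,\hat g^k). \tag{2.1}$$

It depends only on $f$ and the seed.

In both of our methods, a process leaves iteration $k$ when it has an estimate of $g^k$. It applies $R_k$ to that estimate and then computes its next iterate. Let

$$\alpha_k=\delta_k\mu_k/(2n).$$

**LEMMA 2.1.** *With probability at least $1-\delta_k$, every $y$ with $\|y-g^k\|_\infty\le\alpha_k$ satisfies $R_k(y)=\hat g^k$.*

*Proof.* The vector $g^k$ is independent of $\xi_k$. For each $j$, the number $g^k_j/\mu_k+\xi_k$ is therefore within $\alpha_k/\mu_k$ of an integer with probability at most $\delta_k/n$. If this happens for no $j$, the conclusion holds. □

### 2.3. Measurements.

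Let $\beta>0$, $\|d\|\le D$, and $\sigma=\beta/(2LD^2)$. The quotient $(f(x+\sigma d)-f(x))/\sigma$ is within $\beta/4$ of $d^T\nabla f(x)$. We allow process $i$ to evaluate, in place of $f$, a fixed function $f_i$ with

$$|f_i-f|\le \beta^2/(16LD^2). \tag{2.2}$$

This adds at most $\beta/4$ to the error. Rounding the quotient then gives an integer multiple of $\beta$ within $\beta$ of $d^T\nabla f(x)$. We call this a *measurement along $d$*. Once the value at $x$ is known, a measurement costs one evaluation.

### 2.4. Secrets.

A *check* is a subroutine on a sound process that draws a private vector $r$ and makes a fixed number of measurements along directions built from $r$. It then reads messages until it *fires*, which it does at most once. Before it fires, neither $r$ nor those measurements affect anything outside the check. This restriction matters because repeated feedback can be used to defeat a linear test [10].

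We analyze the *ideal execution*, in which a sound process that leaves iteration $k$ uses $\hat g^k$ in place of its own rounded estimate. If the two always agree in the ideal execution, then by induction on events the real execution coincides with it.

**LEMMA 2.2.** *Fix a check, and fix all random numbers other than its vector $r$, including the adversary's. There is a sequence of messages, not depending on $r$, such that the messages received by the check in the ideal execution, up to the moment it fires, form an initial segment of that sequence.*

*Proof.* Modify the ideal execution so that this check never fires; a process that runs out of work idles. Nothing outside the check then depends on $r$. Take the sequence of messages that the check receives in the modified execution. The two executions coincide until the check fires. □

We also use two elementary bounds. For a fixed vector $v\ne0$ and $t>0$,

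$$\Pr\{|r^Tv|\le t\}\le 1/Q\quad\text{if $r$ is uniform on $\{1,\ldots,Q\}^n$ and }\|v\|_\infty>2t, \tag{2.3}$$

$$\Pr\{|r^Tv|\le t\}\le t/\|v\|_\infty\quad\text{if the entries of $r$ are independent and uniform on }[-1,1]. \tag{2.4}$$

Both follow by fixing all entries of $r$ except the one that multiplies an entry of $v$ of largest absolute value.

## 3. A search with one secret direction.

### 3.1. The directions and the constants.

The public directions are

$$d_u=(1,u,u^2,\ldots,u^{n-1})^T,\qquad u=1,\ldots,np.$$

Process $i$ owns those with $(i-1)n<u\le in$. Any $n$ of these directions form a nonsingular Vandermonde matrix. By Hadamard's inequality, all minors of that matrix are bounded in absolute value by $W=(np)^{n^2}$.

For iteration $k$, set

$$M=n^2p+1,\qquad B=3n^2W\,2^M,\qquad Q=\big\lceil 3np^2(2B+1)^M/\delta_k\big\rceil,$$

$$\rho_s=5BQ\,(6nQ)^s\quad(0\le s\le n),\qquad \beta=\alpha_k/\rho_n. \tag{3.1}$$

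The bit lengths of $B$, $Q$, and $\rho_n$ are polynomial in $n$, $p$, and $\log(1/\delta_k)$. In §2.3 we take $D=\sqrt n\,Q$.

We record measurements in units of $\beta$ and write $G=g^k/\beta$. A measurement along $d$ is thus an integer within $1$ of $d^TG$.

### 3.2. One iteration.

Every message carries its iteration index, and messages that arrive early are stored. In iteration $k$, a sound process does the following.

1. It evaluates $f$ at its iterate.
2. It draws a secret $r$ uniformly from $\{1,\ldots,Q\}^n$ and measures along $r$. Call the result $z$.
3. It measures along its own $n$ directions in turn, broadcasting each result to all processes, itself included. Its *count* is the number of these results that it has broadcast so far.

The process keeps a table $y\in\mathbb Z^{np}$, initially zero. Entry $y_u$ is set by the first report on $d_u$ from the owner of $d_u$. Malformed messages are ignored.

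As soon as $z$ is known, the process watches for the two kinds of success defined below. Either kind supplies a vector $E\in\mathbb Z^n$. At its first success, the process broadcasts the pair $(E,s)$, where $s$ is its own count, and leaves the iteration with the estimate $\beta E$. The result of any evaluation still running is discarded. Step 2 and the watch for a success together form a check in the sense of §2.4.

### 3.3. Internal successes.

For the current table, consider the integer lattice of rank $M$

$$\mathcal L(y)=\big\{\,(Qc,\ QC,\ cz-r^TCy)\ :\ c\in\mathbb Z,\ C\in\mathbb Z^{n\times np}\,\big\}.$$

When $z$ becomes known, and after each later change to the table, the process computes an LLL-reduced basis of $\mathcal L(y)$. An *internal success* occurs if some basis vector has $c\ne0$ and Euclidean norm at most $BQ$. The vector $E$ is then an integer vector nearest to $Cy/c$.

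We need two facts from [15]. A reduced basis $b_1,\ldots,b_M$ is computable in time polynomial in the bit length of the input. Its Gram–Schmidt vectors $b_j^*$ satisfy

$$\|b_i\|\le 2^{(j-1)/2}\|b_j^*\|\quad\text{for } i\le j. \tag{3.2}$$

### 3.4. External successes.

The process retains the first pair $(E,s)$ with $s\in\{0,\ldots,n\}$ received from each sender. An *external success* occurs as soon as a retained pair satisfies

$$s<\text{the receiver's count}\qquad\text{and}\qquad |z-r^TE|\le 2nQ\rho_s. \tag{3.3}$$

This rule answers a particular attack. Faulty processes may send correct reports to a few sound processes, so that these leave early and stop supplying the rest. The early leavers must then pass on their estimates, and each such transfer weakens the guaranteed accuracy. The first condition in (3.3) limits a chain of transfers to length $n$. It plays a role like that of the round number in Dolev–Strong broadcast [5], without clocks or signatures.

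## 4. False reports neither prevent nor corrupt a success.

Throughout this section we work in the ideal execution and fix $k$. We first show that $n$ sound reports force a success, whatever else the table contains.

**LEMMA 4.1.** *If $n$ entries of the table were supplied by sound processes, then every reduced basis of $\mathcal L(y)$ yields an internal success.*

*Proof.* Let $S$ index those entries, and let $A$ have rows $d_u^T$, $u\in S$. Then $y_S=AG+e$ with $\|e\|_\infty\le1$. Take $c=\det A\neq0$. Let $C$ equal $\operatorname{adj}A$ in the columns indexed by $S$ and zero elsewhere. Then $Cy=cG+(\operatorname{adj}A)e$, so

$$|cz-r^TCy|\le |c|\,|z-r^TG|+|r^T(\operatorname{adj}A)e|\le W+n^2QW\le 2n^2QW.$$

The corresponding lattice vector $w$ satisfies

$$\|w\|\le QW\sqrt{1+n^2+4n^4}\le 3n^2QW.$$

Expand $w$ in the reduced basis, and let $j$ be the largest index with a nonzero coefficient. That coefficient is an integer, so $\|b_j^*\|\le\|w\|$. By (3.2), each of $b_1,\ldots,b_j$ has norm at most $2^M\|w\|\le BQ$. The first entry of $w$ is nonzero, so the first entry of one of these basis vectors is nonzero. □

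The basis vector found may well involve false reports. The next lemma shows that this does no harm.

**LEMMA 4.2.** *With probability at least $1-\delta_k$, every sound process that leaves iteration $k$ does so with $\|E-G\|_\infty\le\rho_s$, where $s$ is its count.*

*Proof.* Fix a sound process and all random numbers except its $r$. By Lemma 2.2, its table belongs to a list of at most $np+1$ tables that does not depend on $r$. Likewise, its retained pairs belong to a fixed list of at most $p$ pairs.

Suppose that an internal success uses $(c,C)$ and the table $y$. All entries of $(c,C)$ are at most $B$ in absolute value. With $v=cG-Cy$, we have

$$|r^Tv|\le|cz-r^TCy|+|c|\,|z-r^TG|\le 2BQ.$$

There are at most $(np+1)(2B+1)^M$ possible vectors $v$, and their list does not depend on $r$. By (2.3), each one with $\|v\|_\infty>4BQ$ satisfies the displayed inequality with probability at most $1/Q$. If none does, then $|c|\ge1$ gives

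$$\|E-G\|_\infty\le4BQ+\tfrac12\le\rho_0.$$

Suppose instead that an external success uses $(E,s')$. Then (3.3) gives $|r^T(E-G)|\le3nQ\rho_{s'}$. For a listed pair with $\|E-G\|_\infty>\rho_{s'+1}=6nQ\rho_{s'}$, this has probability at most $1/Q$. If no such pair passes, the error is at most $\rho_{s'+1}\le\rho_s$, since $s'<s$.

The probability of failure for this process is at most $3np(2B+1)^M/Q\le\delta_k/p$. Summing over the sound processes completes the proof. □

## 5. A common sequence of iterates at full speed.

We can now prove the main result.

**THEOREM 5.1.** *Assume §2.1, with any number of faulty processes, and run the method of §3 with function values that are exact or satisfy (2.2). With probability at least $1-2\sum_k\delta_k$, the following statements hold together.*

1. *Every iterate and rounded gradient computed by a sound process is that of the reference sequence (2.1).*
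2. *A sound process starts at most $n+2$ evaluations in each iteration and has left the iteration when they are complete, whatever the other processes do.*
3. *For every $K$ and every set $\mathcal H$ of $h\ge1$ sound processes with delays $(\eta,\gamma)$, all members of $\mathcal H$ have completed $K$ iterations by time*
$$K\big[(\lceil n/h\rceil+3)\,\eta+\gamma\big].$$

*The work of detecting a success in iteration $k$ is polynomial in $n$, $p$, $\log(1/\delta_k)$, and the bit length of the numbers measured or received.*

*Proof.* With the stated probability, the conclusions of Lemmas 2.1 and 4.2 hold for all $k$. Every estimate is then within $\beta\rho_n=\alpha_k$ of $g^k$ in each entry, and so it rounds to $\hat g^k$. The real execution is therefore the ideal one, which proves the first statement. The second follows from Lemma 4.1 applied to the process's own reports.

For the third, let $s^*=\lceil n/h\rceil$, and suppose that all members of $\mathcal H$ have entered iteration $k$ by time $t$. A member may have to finish one obsolete evaluation, followed by steps 1 and 2. Hence, by time $t'=t+(s^*+3)\eta$, each member has either reached count $s^*$ or left with a smaller count.

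If every member has reached count $s^*$, then at least $n$ sound reports have been broadcast. They reach all of $\mathcal H$ by time $t'+\gamma$. By Lemma 4.1, every member still in the iteration then has a success.

Otherwise some member has left with a count $s<s^*$ and has broadcast $(E,s)$, where $\|E-G\|_\infty\le\rho_s$. This pair reaches all of $\mathcal H$ by time $t'+\gamma$. Any member still in the iteration has count at least $s^*>s$, and its own $r$ and $z$ satisfy

$$|z-r^TE|\le1+nQ\rho_s\le2nQ\rho_s.$$

So that member has an external success.

In both cases all of $\mathcal H$ has entered iteration $k+1$ by time $t'+\gamma$, and the third statement follows by induction. Finally, an iteration calls for at most $np+1$ lattice reductions of rank $M$, together with the tests (3.3). □

Applying the theorem to steepest descent gives a counterpart of the common stationary accumulation point of [13], together with a time bound.

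**COROLLARY 5.2.** *In Theorem 5.1, let $x^{k+1}=x^k-\hat g^k/L$ and $\sum_k\delta_k\le\delta/2$. Each of the following holds with probability at least $1-\delta$.*

1. *Suppose that values are exact, each evaluation eventually ends, and $\sum_k\mu_k^2<\infty$. Then all sound processes generate the same infinite sequence, and $\nabla f(x^k)\to0$. No bound on the delays is needed.*
2. *Let $\mu_k=\epsilon/(4\sqrt n)$, and let each process announce the first $x^k$ with $\|\hat g^k\|\le3\epsilon/4$. Then any $h$ sound processes with delays $(\eta,\gamma)$ announce the same point, at which $\|\nabla f\|\le\epsilon$, by time*
$$\big(11LF/\epsilon^2+1\big)\,\min\big\{(n+3)\eta,\ (\lceil n/h\rceil+3)\eta+\gamma\big\}.$$

*Proof.* The Lipschitz condition gives

$$f(x^{k+1})\le f(x^k)-\frac{\|g^k\|^2-\|\hat g^k-g^k\|^2}{2L}.$$

Summing yields $\sum_k\|g^k\|^2\le2LF+n\sum_k\mu_k^2$, which proves the first statement.

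In the second, $\|\hat g^k-g^k\|\le\epsilon/4$, so the announced point has $\|g^k\|\le\epsilon$. At each earlier iterate $\|g^k\|>\epsilon/2$, and $f$ falls by at least $3\epsilon^2/(32L)$. There are thus at most $11LF/\epsilon^2$ earlier iterates. Now apply Theorem 5.1 both to the whole set and to each member alone. □

## 6. Few digits suffice when the number of sound processes is known.

The constants (3.1) demand very accurate function values. Our second method avoids lattice reduction. It assembles the gradient along a tree, testing each piece before it is passed upward.

We now assume that at least $h$ processes are sound and that $h$ is known. Fix a number $K$ of iterations, a mesh size $\mu_k=\mu$, and $\delta\in(0,1/2]$. Put $\delta_k=\delta/(4K)$, and choose an integer

$$q\ge2\ln(24nK/\delta). \tag{6.1}$$

### 6.1. The tree.

Let $b=\lceil n/q^2\rceil$. Pad $g^k$ with zeros to length $n'=bq^2\le n+q^2$, and divide its entries into $b$ blocks of size $q^2$. These blocks are the leaves, at height $1$. Form each further level by grouping the nodes of the previous level $q$ at a time, with one smaller group if necessary. The root has height

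$$\ell=1+\lceil\log_qb\rceil,$$

and there are at most $2b+\ell\le3b$ nodes.

We write $g_v$ for the part of $g^k$ below node $v$. For a leaf, we arrange $g_v$ as a $q\times q$ matrix $G_v$. The constants for this section are

$$s=\lceil18bq/h\rceil,\qquad M=p(s+q),\qquad\Gamma=15n'M^3/\delta_k,\qquad\beta=\alpha_k\Gamma^{-\ell},\qquad\rho_j=\Gamma^j\beta.$$

Measurements are now recorded in their original units. All directions have entries in $[-1,1]$, so we take $D=\sqrt n$.

### 6.2. Reports and checks.

To *report* on a leaf $v$, a process draws a uniform unit vector $a\in\mathbb R^q$ and measures the $q$ entries of $G_v^Ta$. It broadcasts $(v,a,y)$, where $y$ is the result.

A *check on a leaf* $v$ draws a secret $r$ uniformly from $[-1,1]^q$ and measures the entries of $G_vr$, obtaining $z$. It reads the first $s$ reports on $v$ from each sender and accepts those with

$$\|a\|=1\quad\text{and}\quad|a^Tz-y^Tr|\le2n'\rho_0. \tag{6.2}$$

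This comparison of rows with columns resembles the consistency test in verifiable secret sharing [2]. Let $A$ and $Y$ have the accepted $a^T$ and $y^T$ as rows. The check fires once $A^TA\succeq I/25$, and its output is $(A^TA)^{-1}A^TY$.

A *check on a node of height $j\ge2$* draws, for each child $w$, a secret $r_w$ with independent entries uniform on $[-1,1]$. It measures $r_w^Tg_w$, obtaining $z_w$. It reads the first estimate $y$ of $g_w$ from each sender and accepts it if

$$|z_w-y^Tr_w|\le2n'\rho_{j-1}. \tag{6.3}$$

The check fires once it has accepted an estimate for every child. Its output is the concatenation of one accepted estimate per child.

Every check broadcasts its output when it fires. A report or a check costs at most $q$ evaluations.

In each iteration, a sound process does the following.

1. It evaluates $f$ at its iterate and opens a check on the root.
2. It makes $s$ reports on independent uniformly chosen leaves, and it opens $s$ checks on independent uniformly chosen nodes.
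3. It measures along the coordinate directions until the check of step 1 has fired or all $n$ entries have been measured. Either event supplies its estimate of $g^k$.

Steps 1 and 2 are always completed. Open checks continue to read messages after the process has moved on, which costs no evaluations.

### 6.3. The analysis.

As before, we first show that outputs are accurate and then that they arrive in time.

**LEMMA 6.1.** *In iteration $k$ of the ideal execution, with probability at least $1-\delta_k$, every output of a sound check at height $j$ has error at most $\rho_j$ in each entry. In that event, all sound reports and outputs pass the tests (6.2) and (6.3).*

*Proof.* Let $e$ be the error in a message read at height $j$; that is, $e=y-G_v^Ta$ or $e=y-g_w$. The check's own measurements contribute at most $n'\beta$ to the tested quantity. Acceptance therefore implies $|r^Te|\le3n'\rho_{j-1}$, where $r$ is the relevant secret.

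There are at most $M$ sound checks, and each reads at most $M$ messages. By Lemma 2.2 and (2.4), with probability at least $1-\delta_k$ every accepted message has

$$\|e\|_\infty\le3n'M^2\rho_{j-1}/\delta_k.$$

Concatenation does not increase this error. At a leaf, $(A^TA)^{-1}A^T$ has operator norm at most $5$, so the error grows by a factor of at most $5\sqrt M$. In either case the output has error at most $\Gamma\rho_{j-1}=\rho_j$.

For a sound report, the tested quantity in (6.2) is at most $2q\beta$. For an accurate output, the one in (6.3) is at most $\beta+n'\rho_{j-1}$. Both tests are passed. □

**THEOREM 6.2.** *Assume §2.1 and (6.1), and let function values satisfy (2.2) with the constants of §6.1. Fix in advance a set $\mathcal H$ of $h$ sound processes, and let*

$$N=36(n+q^2)/h+3q+2.$$

*With probability at least $1-3\delta/4$, all sound processes follow the reference sequence for $K$ iterations and, if $\mathcal H$ has delays $(\eta,\gamma)$, its members complete these iterations by time*

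$$K\,\big(N\eta+\min\{n\eta,\ \ell\gamma\}\big).$$

*Proof.* Regard the choices of leaves, nodes, and vectors $a$ as drawn in advance. In one iteration, $\mathcal H$ makes $hs\ge18bq$ reports and opens as many checks in step 2. A given node receives none of these checks with probability at most $e^{-6q}$. By the Chernoff bound, a given leaf receives fewer than $9q$ of these reports with probability at most $e^{-2q}$.

The singular values of an $m\times q$ standard Gaussian matrix, $m\ge q$, lie within $\sqrt q+t$ of $\sqrt m$ except with probability at most $2e^{-t^2/2}$ [4, Theorem II.13]. With $m=9q$ and $t=\sqrt q$, they lie in $[\sqrt q,5\sqrt q]$, and each row has norm at most $5\sqrt q$. Normalizing the rows shows that $9q$ independent uniform unit vectors satisfy $\sum aa^T\succeq I/25$, except with probability at most $2e^{-q/2}$.

Consequently, except with probability at most $6be^{-q/2}\le\delta_k$, every node has a check in $\mathcal H$, and the reports from $\mathcal H$ on every leaf satisfy $\sum aa^T\succeq I/25$. Assume this, and the conclusions of Lemmas 2.1 and 6.1, for all $k<K$. The probability of failure is at most $3\delta/4$. All estimates of $g^k$ have error at most $\rho_\ell=\alpha_k$, so the real execution is the ideal one.

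Suppose that all of $\mathcal H$ has entered iteration $k$ by time $t$. An obsolete evaluation and steps 1 and 2 require at most $2+q+2qs\le N$ evaluations. By Lemma 6.1 and induction on $j$, all checks in $\mathcal H$ at height $j$ have fired by time $t+N\eta+j\gamma$. This includes the root checks. Independently of all messages, step 3 ends after at most $n$ further evaluations. □

Suppose that we take the smallest $q$ allowed by (6.1). Then the time per iteration is within a polylogarithmic factor of that in Theorem 5.1, and (2.2) asks for polylogarithmically many digits relative to $\mu^2/L$. A larger $q$ removes the loss in time when $h$ is not too close to $n$.

**COROLLARY 6.3.** *Fix an integer $m\ge2$. Let $K=\lfloor11LF/\epsilon^2\rfloor+1$, let $h\le n^{1-1/m}$ be known, and suppose that $q=\lceil n^{1/m}\rceil$ satisfies (6.1). With probability at least $1-\delta$, the members of $\mathcal H$ announce a common point with $\|\nabla f\|\le\epsilon$ within time (1.2), where the constant depends only on $m$. Errors of size $(\epsilon^2/L)\,(\delta/(npK))^{O(m)}$ in the function values are permitted.*

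*Proof.* Use the update, mesh size, and stopping test of Corollary 5.2. We have $\ell\le m-1$, $q^2\le4n$, and $q\le2n/h$, so $N=O(n/h)$. The permitted error is read from (2.2). □

Pattern search uses only the order of function values, and the second method can be run in that way too. We recover ratios of directional derivatives by bisection, as in [21].

**COROLLARY 6.4.** *Let $K=\lfloor8LF/\epsilon^2\rfloor+1$. In the setting of Theorem 6.2, suppose that a process can only compare two of its own function values, and that comparisons are exact. There is a method for which, with probability at least $1-\delta$, the sound processes have the same iterates up to and including one with $\|\nabla f\|\le\epsilon$. The members of $\mathcal H$ reach that iterate within $O(\ell\log(npqK/\delta))$ times the bound of Theorem 6.2.*

*Proof.* Add to the seed independent vectors $w_k$, uniform on $[-1,1]^n$. Write $g=\nabla f(x^k)$, and redefine the reference sequence by

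$$g^k=\frac{g}{|w_k^Tg|},\qquad\mu=\frac1{3n},\qquad x^{k+1}=x^k-\frac{\epsilon}{2L}\,\frac{\hat g^k}{\|\hat g^k\|}.$$

End the analysis at the first $k$ for which $\|g\|\le\epsilon$ or $|w_k^Tg|<\delta_k\|g\|_\infty$. This index depends only on $f$ and the seed. By (2.4), the analysis ends for the second reason alone, at some $k<K$, with probability at most $\delta/4$.

Before that index, $|w_k^Tg|\ge\delta_k\epsilon/\sqrt n$ and $\|g^k\|_\infty\le1/\delta_k$. Comparing $f(x^k+\sigma d)$ with $f(x^k)$ gives the sign of $d^Tg$ whenever $|d^Tg|>L\sigma\|d\|^2/2$. For small $\sigma$, one comparison therefore gives the sign of $w_k^Tg$. Replacing $w_k$ by $-w_k$ if necessary, we take it to be positive.

For $\|d\|_\infty\le1$, the number $d^Tg^k$ lies in $[-n/\delta_k,n/\delta_k]$, and

$$(d-tw_k)^Tg=(d^Tg^k-t)\,w_k^Tg.$$

Choose $\sigma$, from the known constants, so that for $t$ in this interval the comparison along $d-tw_k$ gives the correct sign whenever $|d^Tg^k-t|>\beta/2$. Bisection then keeps $d^Tg^k$ within $\beta/2$ of the current interval. After $\lceil\log_2(2n/(\delta_k\beta))\rceil$ comparisons, the midpoint has error at most $\beta$. This implements a measurement with a fixed number of evaluations, so the proof of Theorem 6.2 applies with the stated extra factor.

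Finally, $\|g^k\|\ge1/\sqrt n$ gives $\|\hat g^k-g^k\|\le\|g^k\|/3$. The cosine of the angle between $\hat g^k$ and $g$ is thus at least $1/2$. While $\|g\|>\epsilon$, each step lowers $f$ by at least $\epsilon^2/(8L)$, and this cannot happen $K$ times. □

## 7. Randomization is needed, and the time cannot be improved.

We first show that no deterministic method can deliver reliable gradients with a speedup like that of Theorem 5.1. The proof is the usual partition argument; compare [1].

**PROPOSITION 7.1.** *Let $p\ge2h-1$ and $\mu>0$. Consider a deterministic method for strictly convex quadratics with $L$-Lipschitz gradient. Suppose that, for all finite delays and whenever at least $h$ processes are sound, any estimate of $\nabla f(x^0)$ adopted by a sound process has error at most $\mu$. Then, in an execution with $h$ sound processes and the others silent, each sound process performs at least $n$ evaluations before adopting an estimate.*

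*Proof.* Suppose that process $i$ adopts an estimate after fewer than $n$ evaluations. Choose $c$ with $\|c\|_\infty>2\mu$ such that $c^T(x-x^0)=0$ at each of its trial points. Replace $f$ by $f+c^T(x-x^0)$.

Let the other $h-1$ formerly sound processes be faulty and repeat their old messages. Let the $p-h$ formerly silent processes be sound, with their messages delayed until $i$ has decided. There are now $p-h+1\ge h$ sound processes. Process $i$ sees no difference and adopts the same estimate, which cannot be within $\mu$ of both gradients. □

It remains to compare (1.2) with what is possible when nobody lies. This benchmark is not the main contribution of the paper. Lower bounds for serial randomized methods with exact values are given by Xia and Yuan [19], bounds on parallel rounds by Zhou et al. [22], and bounds with message delays for stochastic gradients by Tyurin and Richtárik [18]. We need a form with both $\eta$ and $\gamma$, so we give a proof. It uses a randomly rotated chain in the manner of Carmon et al. [3].

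Let $v_1,\ldots,v_T\in\mathbb R^n$ be orthonormal. Write $a_i=v_i^Tx$, and let $\Pi_j$ project onto the orthogonal complement of $v_1,\ldots,v_{j-1}$.

**LEMMA 7.2.** *There are absolute constants $A,A',L_0,F_0\ge1$ and functions $f_0,f^{(1)},\ldots,f^{(T)}$, given by fixed formulas in the $v_i$, with the following properties.*

1. *The gradient of $f_0$ is $L_0$-Lipschitz, and $f_0(0)-\inf f_0\le F_0T$.*
2. *If $\|x\|^2\ge A'T$ or $a_T<1/2$, then $\|\nabla f_0(x)\|\ge1/2$.*
3. *The value $f^{(j)}(x)$ depends only on $\|x\|$ and $a_1,\ldots,a_j$. It equals $f_0(x)$ if $\|x\|^2\ge A'T$, or if*
$$a_j^2\le\|\Pi_jx\|^2/(A+1)\quad\text{and}\quad a_i\le1/8\ \text{ for all } i>j. \tag{7.1}$$

*Proof.* Fix smooth functions of one variable as follows.

- The function $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1/2]$, and vanishes on $[1,\infty)$.
- The function $\psi$ is nondecreasing, vanishes on $(-\infty,1/4]$, is constant on $[3,\infty)$, and has $\psi'\ge1$ on $[1/2,2]$.
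- The function $\lambda$ is nonincreasing, is constant on $(-\infty,-2]$, vanishes on $[1,\infty)$, and has $\lambda'\le-1$ on $[-1,1/2]$.

Define

$$S=\sum_{j=1}^T\chi\Big(\sum_{i<j}(2-a_i)_+^2\Big)\lambda(a_j),\qquad R=\|x\|^2-\sum_{i=1}^Ta_i^2\big(1-\chi(4a_i)\big)\ge0,$$

$$P=\chi(R/A)\,S,\qquad V=P-\kappa\sum_{i=1}^T\psi(a_i),\qquad f_0=\tfrac12\|x\|^2+\chi\Big(\frac{\|x\|^2}{A'T}\Big)V.$$

A nonnegative function $U$ with an $O(1)$-Lipschitz gradient satisfies $\|\nabla U\|^2=O(U)$. Hence, for $t\ge1$, the gradient of $\chi(U/t)$ has norm $O(t^{-1/2})$ and Lipschitz constant $O(1/t)$.

The $j$th term of $S$ is nonnegative, and it is positive only if $a_j<1$ and $a_i>1$ for all $i<j$. So at each point at most one term has a nonzero value or gradient. It follows that $P$, $\nabla P$, and the Lipschitz constant of $\nabla P$ are bounded independently of $T$ and of $A\ge1$. Let $C_1$ bound $\|\nabla P\|$, and set $\kappa=C_1+3$ and $A=2(C_1+1)^2$.

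Now $|V|=O(T)$, $\|\nabla V\|=O(\sqrt T)$, and $\nabla V$ is $O(1)$-Lipschitz. The product rule gives the first property. It also bounds the gradient of the last term of $f_0$ by $C_2\sqrt T$, independently of $A'\ge1$. Set $A'=2(C_2+1)^2$. Then $\|\nabla f_0\|\ge1$ wherever $\|x\|^2\ge A'T/2$.

Elsewhere, $f_0=\frac12\|x\|^2+V$ near $x$. Suppose that $a_T<1/2$. There are three cases.

- If some $a_i\in[1/2,2]$, then $v_i^T\nabla f_0\le2+C_1-\kappa=-1$.
- If $R\ge A/2$, then the gradient of $\frac12\|x\|^2-\kappa\sum_i\psi(a_i)$ has squared norm at least $\|x\|^2-\sum_{a_i\ge1/4}a_i^2\ge R$. Thus $\|\nabla f_0\|\ge\sqrt{A/2}-C_1=1$.
- Otherwise, let $j$ be the first index with $a_j<1/2$. All earlier $a_i$ exceed $2$, so $P=\lambda(a_j)$ near $x$. Thus $v_j^T\nabla f_0\le a_j+\lambda'(a_j)\le-1/2$.

This proves the second property.

Define $f^{(j)}$ by deleting the terms of index greater than $j$ from the three sums that run to $T$. If $\|x\|^2\ge A'T$, both $f^{(j)}$ and $f_0$ equal $\frac12\|x\|^2$. Under (7.1), the only deleted term that can be nonzero is term $j+1$ of $S$, and this requires $a_j>1$. But then

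$$R\ge\|\Pi_jx\|^2-a_j^2\ge Aa_j^2>A,$$

so $P=0$ with or without that term. □

**THEOREM 7.3.** *There are absolute constants $c,C>0$ with the following property. Suppose that $LF/\epsilon^2\ge C$ and $n\ge C(LF/\epsilon^2)\log(2nh)$. Consider any randomized algorithm on $h$ sound processes, with exact function values and no faulty processes, in which each process may announce one point. Let evaluations take time exactly $\eta>0$, and let messages between distinct processes take time exactly $\gamma$. Then there is an $f$ satisfying §2.1 for which, with probability at least $3/4$, no point with $\|\nabla f\|\le\epsilon$ is evaluated or announced before time*

$$c\,\frac{LF}{\epsilon^2}\,\min\{\,n\eta,\ \lceil n/h\rceil\eta+\gamma\,\}.$$

*Proof.* Let $T=\lfloor LF/(9L_0F_0\epsilon^2)\rfloor$ and $\sigma=3\epsilon L_0/L$, and define

$$f(x)=(L\sigma^2/L_0)\,f_0\big((x-x^0)/\sigma\big).$$

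This function satisfies §2.1, and its gradient is $3\epsilon$ times that of $f_0$. We may therefore work with $f_0$. Put

$$m=\Big\lfloor\frac n{8(A+1)}\Big\rfloor,\qquad\tau=\min\big\{m\eta,\ \max\{\gamma,\ \eta,\ m\eta/h\}\big\}.$$

For large $C$ we have $2\le T\le n/2$ and $m\ge1$.

Draw $v_1,\ldots,v_T$ as a uniformly random orthonormal family, and fix the algorithm's random numbers. Call $[(j-1)\tau,j\tau)$ *window $j$*. Consider a modified run in which evaluations started in window $j$ are answered by $f^{(j)}$.

Given $v_1,\ldots,v_{j-1}$, a point $x$ chosen in window $j$ depends on fewer than $m$ values started in that window. To see this, note that one of the following holds.

- If $\tau\le\gamma$, a process can use only its own such values, and there are fewer than $\tau/\eta\le m$.
- If $\tau\le\eta$, no such evaluation ends inside the window.
- If $\tau\le m\eta/h$, fewer than $m$ such evaluations end inside the window on all processes together.

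Each of these values is determined by one inner product with $v_j$.

Orthonormalize, in order, the projections under $\Pi_j$ of those trial points and of $x$. By rotational invariance, the inner products of $v_j$ with the resulting vectors are distributed as successive coordinates of a uniform unit vector in dimension $n-j+1\ge n/2$. Thus $|a_j|\le Z\|\Pi_jx\|$, where $Z$ is distributed as the norm of $m$ such coordinates. We have $\mathbb EZ^2\le1/(4(A+1))$. By concentration on the sphere, the first condition in (7.1) fails with probability at most $2e^{-c'n}$, for an absolute $c'>0$.

For $i>j$, given $v_1,\ldots,v_j$, the vector $v_i$ is uniform on the unit sphere of their orthogonal complement and is independent of $x$. So the event that $\|x\|^2<A'T$ and $a_i>1/8$ has probability at most $2e^{-c'n/T}$, after decreasing $c'$ if necessary.

At most $Th(m+1)\le Thn$ points are chosen in the first $T-1$ windows. Except with probability at most $2T^2hn\,e^{-c'n/T}$, each of them satisfies $\|x\|^2\ge A'T$ or (7.1) for its window. This probability is at most $1/4$ when $C$ is large.

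Outside the exceptional event, Lemma 7.2 shows that the modified run is the true run, and that $\|\nabla f_0\|\ge1/2$ at all of these points. Averaging over the $v_i$ and the algorithm's random numbers gives one function for which this has probability at least $3/4$. Finally, $(T-1)\tau$ is at least the stated time for a suitable $c$. □

Faulty processes may simply remain silent, so Theorem 7.3 applies for every $p\ge h$. Together with Corollary 5.2, it shows that in its range of dimensions the optimal time has the order (1.2), whatever the number of faulty processes.

## 8. Conclusions.

APPS was designed so that peers could share a search without a master, without waiting, and despite failures. We have shown that, for functions with Lipschitz gradient and sufficiently accurate values, these goals can be met when the failures are arbitrary and affect almost every process. The sound processes agree on every iterate and keep their linear speedup. The number of faulty processes affects the required accuracy and the local work, but not the bound on time. This does not conflict with the impossibility results for agreement, because the sequence being agreed upon is determined by $f$ and the seed and cannot be influenced by any process.

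The results have limits. The method of §3 is polynomial but needs far more digits than a simulation would supply. The method of §6 needs far fewer, but it requires a known $h$, and our bound for it loses logarithmic factors when $h$ is close to $n$ or larger. Both methods use a public seed and assume that timing does not disclose secret trial points, and we have not charged for bandwidth. We do not know whether the bound of Theorem 5.1 can be attained for every $h$ with logarithmically many digits.
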